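# ALMOST SURE RELATIVE BOUNDS FOR GIBBS CLASSIFIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relative PAC-Bayesian bound contains an empirical term, a variance term, a complexity term and a confidence term. We show that two Gibbs classifiers with the same data-independent prior can be compared using the variance term alone, if their training samples are coupled along with the draws. The outputs $\hat f,\hat f'$ obtained with sample sizes $N,N'$ and inverse temperatures $\lambda,\lambda'$ then satisfy
$$R(\hat f')-R(\hat f)\le \delta\,\mathbb P[\hat f(X)\ne \hat f'(X)]\quad\text{almost surely.}$$
We give a formula for the smallest $\delta$ that works for all priors and distributions. It is exact for Poisson sample sizes. For fixed sizes it is exact when $N=N'$, when $\lambda/N=\lambda'/N'$, or when one sample is infinite. It is asymptotically exact when $\lambda<\lambda'$ and the three numbers $\lambda/N$, $\lambda'/N'$ and $(\lambda'^2/N'-\lambda^2/N)/(\lambda'-\lambda)$ are small.

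We deduce a bracketing, free of complexity terms, of the whole law of the risk of a Gibbs draw. We also show that the variance term cancels to first order along $\lambda=a\sqrt N$. For $N'>N$ and small $a/\sqrt N$, the optimal $\delta$ is then equivalent to $a^2/(8\sqrt{NN'})$, and the risk decreases stochastically with the sample size up to this shift.

*Key words and phrases.* Gibbs classifiers, relative bounds, coupling, stochastic order, learning curves.

## 1. Setup and notations

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be independent with law $\mathbb P$ on $\mathcal X\times\mathcal Y$, where $\mathcal X$ is a standard Borel space and $\mathcal Y$ is finite. The model $\mathcal F$ is a measurable space of classifiers on which $(f,x)\mapsto f(x)$ is measurable. For $z=(x,y)$, put $\ell_z(f)\triangleq\mathbb 1_{y\ne f(x)}$ and $\ell_i\triangleq\ell_{Z_i}$. Define
$$R(f)\triangleq\mathbb P[Y\ne f(X)],\qquad r_N\triangleq\frac1N\sum_{i=1}^N\ell_i,\qquad r_\infty\triangleq R,\qquad \mathbb P_{f,g}\triangleq\mathbb P[f(X)\ne g(X)].$$
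The prior $\pi$ is a probability distribution on $\mathcal F$ that does not depend on the data. As in [2], $\pi h$ is the integral of $h$, and $\pi_{-h}\triangleq e^{-h}\cdot\pi/\pi e^{-h}$.

An *experiment* is a pair $(N,\lambda)$ with $N\in\{1,2,\dots,\infty\}$ and $\lambda>0$. Its *output* $\hat f$ is a draw from the Gibbs distribution $\pi_{-\lambda r_N}$, so its law is $\mathbb E\,\pi_{-\lambda r_N}$. Each example has weight $b\triangleq\lambda/N$. In the *Poisson version* of an experiment with $N<\infty$, the energy $\lambda r_N$ is replaced by $b\sum_{i\le\tilde N}\ell_i$, where $\tilde N$ is an independent Poisson variable of mean $N$. An experiment with $N=\infty$ is its own Poisson version. Primes refer to a second experiment.

**Definition 1.1.** A number $\delta\ge0$ is *admissible* for the ordered pair $(N,\lambda),(N',\lambda')$ if, for every $\mathcal X,\mathcal Y,\mathbb P,\mathcal F$ and $\pi$, the two outputs have a coupling under which
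$$R(\hat f')-R(\hat f)\le\delta\,\mathbb P_{\hat f,\hat f'}\quad\text{almost surely.}\tag{1.1}$$
The infimum of the admissible numbers is $\delta^*$. Sample sizes are fixed unless the Poisson version is mentioned.

In a coupling we identify classifiers that agree almost everywhere. The space of all classifiers, with the distance $\mathbb P_{\cdot,\cdot}$, is then Polish, and $R$ is 1-Lipschitz on it. In particular $\delta=1$ is always admissible.

We write $U\preceq V$ when $\Pr(U>t)\le\Pr(V>t)$ for all $t$. The constant $C$, which may change between occurrences, and the constants in $O(\cdot)$ are universal. The symbol $c_0$ stands for a sufficiently small positive universal constant.

Section 2 relates Definition 1.1 to earlier work. Section 3 gives the value of $\delta^*$, and Section 4 draws consequences from it. The general tools are collected in Section 5 and the proofs of the theorems in Section 6.

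## 2. The different ways of comparing Gibbs estimators

**2.1. Relative PAC-Bayesian bounds.** Building on McAllester's approach [13], Audibert [2, Theorem 4.8] proved the following. For fixed $0<t\le N$, with probability at least $1-\epsilon$, all posteriors $\rho,\rho'$ satisfy
$$\rho'R-\rho R\le\rho'r_N-\rho r_N+\frac tN(\rho\otimes\rho')\mathbb P_{\cdot,\cdot}+\frac{K(\rho,\pi)+K(\rho',\pi)+\log\epsilon^{-1}}t ,$$
where $K$ is the Kullback–Leibler divergence. In the transductive setting, Appendix A of [2] replaces $\rho\otimes\rho'$ by a coupling. This can reduce the variance term, but a divergence remains. Localization [2, 5] makes the divergences smaller, and bounds based on optimal transport [3] replace them by another distance to the prior.

Definition 1.1 asks what is left of such a bound when the coupling is also allowed to act on the samples. This freedom is necessary. Take $N=N'<\infty$, $\lambda<\lambda'$, and two classifiers that always disagree, with risks $\varepsilon$ and $1-\varepsilon$. On a sample that favours the worse one, lowering the temperature increases its mass. So no $\delta<1$ works for all problems if the sample must be shared. Inequality (1.1) thus compares two laws, and it is not an empirical certificate.

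**2.2. Bracketing.** Theorem 6.4 of [2] places the mean risk $\pi_{-\lambda r_N}R$ between the mean risks of two distributions $\pi_{-\lambda_\pm R}$. Its error involves a confidence term and an exponential moment of $\mathbb P_{\cdot,\cdot}$, and it requires $\lambda<0.39N$. Catoni [5] develops such comparisons of means at length. Section 6.1 of [2] asks whether a single draw behaves like the mean, and answers with an upper bound.

Prior-free bounds of order $\lambda/N$ on the expected gap between training and test errors are also known [1, 10], as are bounds for single draws [12]. Our bracketing is two-sided and concerns the whole law of $R(\hat f)$.

**2.3. Learning curves.** The expected risk of empirical risk minimization need not decrease with the sample size [11]. Monotonicity can be enforced by modifying the algorithm [4, 14], and it holds for some well-specified maximum likelihood estimators [15]. We study the unmodified Gibbs estimator, with no assumption on the problem.

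If $\sqrt N(r_N-R)$ were a fixed Gaussian process, increasing $N$ along $\lambda=a\sqrt N$ would only tilt the posterior by $R$, and the risk would decrease stochastically. Gaussian approximations of maxima, from [17] to [7], have errors that involve the size of the index set. We find the error that is best possible uniformly over all models.

**2.4. Origin of the methods.** We use Strassen's theorem [16], Lindeberg's replacement method (see [6]) and the Poisson interpolation familiar from diluted spin glasses [8]. The convexity step in Lemma 5.3 is in the spirit of [18]. Our lower bounds use families of classifiers with independent errors, an idea of Grünwald and Langford [9].

## 3. Comparison between the risks of any two Gibbs estimators

**3.1. The optimal constant.** For $u\ge0$ and $p\in[0,1]$, define
$$\omega(u,p)\triangleq\frac{1-e^{-u}}{1-p(1-e^{-u})},\qquad w(p)\triangleq N'\omega(b',p)-N\omega(b,p),$$
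where $N\omega(b,p)$ means $\lambda$ if $N=\infty$. Comparing poles and residues shows that $w$ vanishes identically only when the two experiments coincide. With extrema taken over $[0,1]$, put
$$\delta^\circ\triangleq\frac{\max w-\min w}{\max w+\min w}\quad\text{if }\min w>0,\qquad\delta^\circ\triangleq1\quad\text{otherwise.}$$

**Theorem 3.1.** *Consider two distinct experiments.*

1. *For their Poisson versions, $\delta^\circ$ is admissible.*
2. *For fixed sizes, $\delta^\circ$ is admissible if $N=N'$, if $b=b'$, or if one of $N,N'$ is infinite.*
3. *For fixed sizes and for Poisson sizes, no $\delta<\delta^\circ$ is admissible. If $\delta^\circ>0$, there are a binary classification problem and a prior for which $\mathbb ER(\hat f')>\mathbb ER(\hat f)$.*

*Proof.* See Section 6.1. □

We have $\partial_p\omega=\omega^2$, $\omega(u,0)=1-e^{-u}$ and $\omega(u,1)=e^u-1$. The theorem therefore gives the following exact values for fixed sizes.

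| Comparison | $\delta^*$ |
|---|---|
| $N=N'$ and $\lambda<\lambda'$ | $\tanh\dfrac{\lambda+\lambda'}{2N}$ |
| $b=b'$ and $N<N'<\infty$ | $\tanh\dfrac b2$ |
| $N=\infty>N'$ and $\lambda<N'(1-e^{-b'})$ | $\dfrac{N'(\cosh b'-1)}{N'\sinh b'-\lambda}$ |
| $N'=\infty>N$ and $\lambda'>N(e^b-1)$ | $\dfrac{N(\cosh b-1)}{\lambda'-N\sinh b}$ |

**3.2. Arbitrary fixed sample sizes.** For $\lambda<\lambda'$, introduce
$$x\triangleq\frac{\lambda'^2/N'-\lambda^2/N}{\lambda'-\lambda},\qquad\eta\triangleq b+b'+|x|,\qquad
\bar\delta\triangleq\begin{cases}\dfrac{|x|}2&\text{if }|x|\ge bb',\\[2mm]\dfrac{(|x|+bb')^2}{8bb'}&\text{otherwise.}\end{cases}$$

**Theorem 3.2.** *If $\lambda<\lambda'$ and $\eta\le c_0$, then*
$$(1-C\eta)\,\bar\delta\le\delta^\circ\le\delta^*\le(1+C\eta)\,\bar\delta .$$

*Proof.* See Section 6.2. □

*Remark 3.1.* The error is relative, and it is uniform in the sample sizes. The theorem covers $N'=N+1$ as well as $N'\gg N$. The constant is governed by the change in $\lambda^2/N$. When this quantity is the same in both experiments, only the second-order term $bb'/8$ remains.

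*Remark 3.2.* For fixed sizes outside the cases of Theorem 3.1, we do not determine $\delta^*$ exactly.

**3.3. Typical draws.** An almost sure inequality can fail because of a rare event. The next result shows that the order $\bar\delta$ is also attained by typical draws. Multiplying $N,\lambda,N',\lambda'$ by the same integer does not change $\eta$ or $\bar\delta$.

**Theorem 3.3.** *Assume that $N,N'$ are finite, $\lambda<\lambda'$ and $\eta\le c_0$. Let $\epsilon>0$. For every large enough integer $k$, there are a binary problem, a prior and a number $R_0$ such that the outputs of $(kN,k\lambda)$ and $(kN',k\lambda')$ satisfy*
$$\Pr[R(\hat f)=R_0]\ge1-\epsilon,\qquad\Pr[R(\hat f')=R_0+\bar\delta/40]\ge1-\epsilon .$$

*Proof.* See Section 6.3. □

## 4. Some consequences for Gibbs estimators

**4.1. Stochastic ordering.** When $\tilde f$ minimizes $R$ on $\mathcal F$, write $\mathcal E(f)\triangleq R(f)-R(\tilde f)$. Following [5], we express margin assumptions in the form
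$$\mathbb P_{f,\tilde f}\le D\,\mathcal E(f)+\varphi\quad\text{for all }f\in\mathcal F.\tag{4.1}$$
For $\kappa>1$, the usual condition $\mathbb P_{f,\tilde f}\le D_0\mathcal E(f)^{1/\kappa}$ implies (4.1) for every $D>0$, with $\varphi=D_0(D_0/D)^{1/(\kappa-1)}$.

**Corollary 4.1.** *Let $\delta$ be admissible.*

- *For every problem and prior, $R(\hat f')\preceq R(\hat f)+\delta$.*
- *If distinct values of $R$ on $\mathcal F$ differ by more than $\delta$, then $R(\hat f')\preceq R(\hat f)$.*
- *If (4.1) holds and $\delta D<1$, then $(1-\delta D)\,\mathcal E(\hat f')\preceq(1+\delta D)\,\mathcal E(\hat f)+2\delta\varphi$.*

*Proof.* In (1.1), use $\mathbb P_{\hat f,\hat f'}\le1$ for the first two assertions. For the third, use $\mathbb P_{\hat f,\hat f'}\le\mathbb P_{\hat f,\tilde f}+\mathbb P_{\hat f',\tilde f}$. □

**4.2. Bracketing of a single draw.**

**Corollary 4.2.** *Let $N<\infty$ and $\tanh(b/2)<\delta<1$. Put*
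$$\lambda_\pm\triangleq N\sinh b\pm N(\cosh b-1)/\delta .$$
*The output $\hat f$ of $(N,\lambda)$ can be coupled with $g_\pm\sim\pi_{-\lambda_\pm R}$ so that, almost surely,*
$$R(g_+)-\delta\,\mathbb P_{\hat f,g_+}\le R(\hat f)\le R(g_-)+\delta\,\mathbb P_{\hat f,g_-}.$$
*For these $\lambda_\pm$, neither inequality holds for all problems with a smaller constant. If (4.1) holds with $\varphi=0$ and $\delta D<1$, then*
$$\frac{1-\delta D}{1+\delta D}\,\mathcal E(g_+)\preceq\mathcal E(\hat f)\preceq\frac{1+\delta D}{1-\delta D}\,\mathcal E(g_-).\tag{4.2}$$

*Proof.* The lower bound on $\delta$ means that $\lambda_->0$. Apply Theorem 3.1 in the last two cases of the table, and glue the two couplings along $\hat f$. Corollary 4.1 then gives (4.2). □

*Remark 4.1.* Suppose that $D\ge1$ and $Db$ is small, and take $\delta=\sqrt{b/D}$. The ratios $\lambda_\pm/\lambda$ and both factors in (4.2) are $1+O(\sqrt{Db})$. Up to these factors, every quantile of the excess risk can be read from $\pi_{-\lambda R}$, however large the model is.

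*Remark 4.2.* In binary classification, suppose that $\mathcal F$ contains the Bayes classifier and that $|2\mathbb P(Y=1|X)-1|\ge h$, with $0<h<1$. Then (4.1) holds with $D=1/h$ and $\varphi=0$. Inequality (4.2) is thus available for all $b<\log\frac{1+h}{1-h}$. This limit is the weight that Bayes' rule gives to an error when labels are flipped with probability $(1-h)/2$.

**4.3. Learning curves.**

**Corollary 4.3.** *Let $\hat f_n$ be the output of $(n,a\sqrt n)$. If $a\le c_0\sqrt N/2$ and $N<N'<\infty$, the optimal constant for $(\hat f_N,\hat f_{N'})$ is*
$$\delta^*=\Big(1+O\big(a/\sqrt N\big)\Big)\frac{a^2}{8\sqrt{NN'}} .$$
*In particular, for every distribution and every prior,*
$$R(\hat f_{N'})\preceq R(\hat f_N)+\frac{a^2}{4\sqrt{NN'}} .$$
*If moreover distinct values of $R$ on $\mathcal F$ differ by at least $\zeta>0$ and $N\ge a^2/(4\zeta)$, then $R(\hat f_{N'})\preceq R(\hat f_N)$.*

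*Proof.* Apply Theorem 3.2 with $x=0$, and then Corollary 4.1. □

*Remark 4.3.* For fixed $a$, the learning curve of a finite model is therefore exactly monotone from a sample size of order $1/\zeta$. Detecting a risk difference $\zeta$ can require order $1/\zeta^2$ examples.

*Remark 4.4.* Among the schedules $\lambda=aN^\alpha$ with $0<\alpha<1$, only $\alpha=1/2$ has this cancellation. For the others, Theorem 3.2 with $N'=N+1\to\infty$ gives
$$\delta^*\sim\frac{|2\alpha-1|}{2\alpha}\,\frac\lambda N .$$
No schedule of positive $\lambda$'s is exactly monotone for all problems. Indeed $w$ is not constant when $N\ne N'$, so the last assertion of Theorem 3.1 applies.

## 5. General comparison tools

**5.1. From couplings to pairs of sets.** Call $(A,B)$ *$\delta$-separated* if $A$ and $B$ are disjoint measurable sets of positive prior mass and
$$R(f)-R(g)\ge\delta\,\mathbb P_{f,g}\quad\text{for all }f\in B,\ g\in A.$$
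For a bounded measurable energy $H:\mathcal F\to\mathbb R$, let $\rho_H$ be $\pi_{-H}$ conditioned on $A\cup B$, and put $\Psi(H)\triangleq\rho_H(B)$.

**Lemma 5.1.** *Let $\hat f,\hat f'$ be drawn from $\pi_{-H},\pi_{-H'}$, where $H,H'$ are random energies. If $\mathbb E\Psi(H')\le\mathbb E\Psi(H)$ for every $\delta$-separated pair, then some coupling satisfies (1.1).*

*Proof.* We use Strassen's theorem [16, Theorem 11] in the following form. Let $\Gamma$ be a closed relation on a Polish space, and let $\nu,\nu'$ be probability measures with $\nu(A)\le\nu'(\Gamma(A))$ for every compact set $A$. Then $\nu$ and $\nu'$ have a coupling carried by $\Gamma$. (Compact sets suffice by inner regularity.)

Take $\Gamma=\{(g,f):R(f)-R(g)\le\delta\mathbb P_{f,g}\}$. For compact $A$, the set $\Gamma(A)$ is closed and contains $A$. Let $B$ be its complement. We need $\Pr(\hat f\in A)\le\Pr(\hat f'\notin B)$, which is clear if $A$ or $B$ has prior mass zero. Otherwise the pair is $\delta$-separated, and
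$$\Pr(\hat f\in A)\le1-\mathbb E\Psi(H)\le1-\mathbb E\Psi(H')\le\Pr(\hat f'\notin B).\qquad\square$$

The relation $\Gamma$ is not transitive, so composing couplings would accumulate errors. The inequalities $\mathbb E\Psi(H')\le\mathbb E\Psi(H)$ can be chained at no cost.

For the rest of this section, fix a $\delta$-separated pair. For $(f,g)\in B\times A$, write $\nabla h\triangleq h(f)-h(g)$. Let $\langle\cdot\rangle_H$ be the integral over $B\times A$ against $\rho_H\otimes\rho_H$. Then
$$\Delta_H\triangleq\langle\nabla R\rangle_H=\langle|\nabla R|\rangle_H\ \ge\ \delta V_H,\qquad\text{where }V_H\triangleq\langle\mathbb P_{f,g}\rangle_H.\tag{5.1}$$

**5.2. The effect of one example.**

**Lemma 5.2.** *Fix $H$ and put $p_z\triangleq\rho_H\ell_z$. For $u\ge0$,*
$$\Psi(H+u\ell_z)=\Psi(H)-\omega(u,p_z)\langle\nabla\ell_z\rangle_H.\tag{5.2}$$
*If $Z\sim\mathbb P$ and $q$ is measurable with values in $[q_-,q_+]$, then*
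$$\mathbb E\big[q(Z)\langle\nabla\ell_Z\rangle_H\big]\ge\frac{q_++q_-}2\Delta_H-\frac{q_+-q_-}2V_H.\tag{5.3}$$

*Proof.* With $\theta=1-e^{-u}$, we have $e^{-u\ell_z}=1-\theta\ell_z$. Hence
$$\Psi(H+u\ell_z)-\Psi(H)=-\frac{\theta}{1-\theta p_z}\operatorname{Cov}_{\rho_H}(\mathbb 1_B,\ell_z),$$
and this covariance equals $\langle\nabla\ell_z\rangle_H$. For (5.3), subtract from $q$ the midpoint of $[q_-,q_+]$, and use $\mathbb E\nabla\ell_Z=\nabla R$ and $\mathbb E|\nabla\ell_Z|\le\mathbb P_{f,g}$. □

**5.3. A random energy against a deterministic one.**

**Lemma 5.3.** *Let $H$ be random and $H_0$ deterministic. If $\mathbb Ee^{-\nabla H}\le e^{-\nabla H_0}$ on $B\times A$, then $\mathbb E\Psi(H)\le\Psi(H_0)$. If $\mathbb Ee^{\nabla H}\le e^{\nabla H_0}$ on $B\times A$, then $\mathbb E\Psi(H)\ge\Psi(H_0)$.*

*Proof.* We have $\Psi=\Omega/(1+\Omega)$, where
$$\Omega(H)=\int_B\Big(\int_Ae^{\nabla H}\,\pi(dg)\Big)^{-1}\pi(df).$$
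For fixed $f$, the Cauchy–Schwarz inequality gives
$$\Big(\int_Ae^{\nabla H}d\pi\Big)^{-1}\le\Big(\int_Ae^{\nabla H_0}d\pi\Big)^{-2}\int_Ae^{2\nabla H_0-\nabla H}d\pi .$$
Under the first hypothesis it follows that $\mathbb E\Omega(H)\le\Omega(H_0)$. The first assertion follows because $t\mapsto t/(1+t)$ is concave and increasing. Separation was not used, so exchanging $A$ and $B$ gives the second. □

**5.4. Moving the weights of a sample of fixed size.** Put $y=p-\frac12$. From $(1-e^{-u})^{-1}=\frac1u+\frac12+\frac u{12}+O(u^3)$ we get
$$\omega(u,p)=u+u^2y+u^3\big(y^2-\tfrac1{12}\big)+u^4\psi(u,p),\tag{5.4}$$
where $\psi$ is smooth on $[0,1]^2$. Define a norm on $\mathbb R^2$ by
$$\|(s,t)\|\triangleq\operatorname*{osc}_{|y|\le1/2}(sy+ty^2)=\begin{cases}|s|&\text{if }|s|\ge|t|,\\ (|s|+|t|)^2/(4|t|)&\text{otherwise,}\end{cases}$$
where osc is the maximum minus the minimum. This norm lies between $\max(|s|,|t|/4)$ and $|s|+|t|/4$.

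A *configuration* is a triple $(n,u,v)$ with $1\le n<\infty$ and $0\le v\le u$. It gives weight $u$ to $n$ examples and weight $v$ to one more. We identify $(n,u,u)$ with $(n+1,u,0)$, and we put $S_j\triangleq nu^j+v^j$.

A *path* is a finite concatenation of $C^1$ arcs of configurations, on each of which $n$ is constant. Dots denote derivatives along the path, and $\dot L\triangleq n|\dot u|+|\dot v|$.

**Lemma 5.4.** *There is a universal constant $C_1$ with the following property. Let $\delta>0$ and $\eta\le c_0$. Suppose that a path along which $u\le\eta$ joins $(N,b,0)$ to $(N',b',0)$, and that its cost*
$$\mathcal K\triangleq\int\Big[(1+C_1\eta)\frac{\|(\dot S_2,\dot S_3)\|}{2\delta}+C_1\Big(u+\frac{u^3}\delta\Big)\dot L\Big]$$
*is at most $\lambda'-\lambda$. Then $\mathbb E\Psi(\lambda'r_{N'})\le\mathbb E\Psi(\lambda r_N)$.*

*Proof.* **Derivatives of $\Psi$.** The derivative in a direction $h$ is
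$$\partial_h\Psi(H)=-\int_{B\times A}\nabla h\;e^{\Xi(H)}\,d\pi\,d\pi,\qquad\Xi(H)\triangleq-H(f)-H(g)-2\log\int_{A\cup B}e^{-H}d\pi .$$
The function $\Xi$ is 4-Lipschitz for the supremum norm. Its second and third derivatives are, up to a factor $\pm2$, joint cumulants of the directions. Consequently, if $0\le j\le3$, $\|h_1\|_\infty,\dots,\|h_j\|_\infty\le1$ and $\|G\|_\infty\le2$, then
$$|\partial_{h_1}\cdots\partial_{h_j}\partial_h\Psi(H+G)|\le C\langle|\nabla h|\rangle_H.\tag{5.5}$$
By (5.1), any such derivative in which one direction is $R$ is $O(\Delta_H)$.

**Interpolation.** Since $\mathcal K\le\lambda'-\lambda$, we can choose a function $\Lambda$ that goes from $\lambda$ to $\lambda'$ along the path, with $\dot\Lambda$ at least the integrand of $\mathcal K$. Set
$$H\triangleq(\Lambda-S_1)R+u\sum_{i<n}\ell_i,\qquad G\triangleq u\ell_n+v\ell_{n+1},\qquad J\triangleq\mathbb E\Psi(H+G).$$
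The function $J$ is continuous, and it goes from $\mathbb E\Psi(\lambda r_N)$ to $\mathbb E\Psi(\lambda'r_{N'})$. It suffices to prove $\dot J\le0$. By symmetry of the first $n$ examples,
$$\dot J=\mathbb E\Big[\big((\dot\Lambda-\dot S_1)\partial_R+n\dot u\,\partial_{\ell_n}+\dot v\,\partial_{\ell_{n+1}}\big)\Psi(H+G)\Big].\tag{5.6}$$

**Expansion.** Condition on $H$, which is independent of $\ell_n$ and $\ell_{n+1}$. Write $\Delta,V$ for $\Delta_H,V_H$, and put $T_j\triangleq\mathbb E_Z\,\partial_{\ell_Z}^j\Psi(H)$. By (5.5),
$$\partial_R\Psi(H+G)=-\Delta+O(u\Delta).$$

Next expand $\partial_{\ell_{n+1}}\Psi(H+G)$ to second order in $G$. By (5.5), the remainder is $O(u^3\langle|\nabla\ell_{n+1}|\rangle_H)$, so its conditional expectation is $O(u^3V)$.

In each term of the Taylor polynomial that contains both $\ell_n$ and $\ell_{n+1}$, one of these two directions occurs exactly once. Averaging over that example replaces this direction by $R$. These terms therefore contribute $O(u\Delta)$, and
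$$\mathbb E\big[\partial_{\ell_{n+1}}\Psi(H+G)\,\big|\,H\big]=-\Delta+vT_2+\tfrac12v^2T_3+O(u\Delta+u^3V).$$
The same formula holds for $\ell_n$, with $u$ in place of $v$. As $\dot\Lambda\ge0$ and $|\dot S_1|\le\dot L$, equation (5.6) becomes
$$\dot J=\mathbb E\Big[-\dot\Lambda\Delta+\tfrac12\dot S_2T_2+\tfrac16\dot S_3T_3+O\big(u(\dot\Lambda+\dot L)\Delta+u^3\dot LV\big)\Big].$$

**Sign.** By (5.2) and (5.4),
$$\tfrac12\dot S_2T_2+\tfrac16\dot S_3T_3=-\mathbb E_Z\big[q(Z)\langle\nabla\ell_Z\rangle_H\big],\qquad q=\dot S_2y+\dot S_3\big(y^2-\tfrac1{12}\big),$$
with $y=p_Z-\frac12$. We have $|q|\le Cu\dot L$, and the oscillation of $q$ is at most $\|(\dot S_2,\dot S_3)\|$. Using (5.3) and $V\le\Delta/\delta$, we obtain
$$\dot J\le\Big[-(1-C\eta)\dot\Lambda+\frac{\|(\dot S_2,\dot S_3)\|}{2\delta}+C\Big(u+\frac{u^3}\delta\Big)\dot L\Big]\,\mathbb E\Delta .$$
For $c_0$ small and $C_1$ large, the bracket is nonpositive. □

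## 6. Proofs

### 6.1. Proof of Theorem 3.1

**6.1.1. Admissibility.** We may assume $\min w>0$. Fix a $\delta^\circ$-separated pair. By (5.1) and (5.3), every energy $H$ satisfies
$$F(H)\triangleq\mathbb E_Z\big[w(\rho_H\ell_Z)\langle\nabla\ell_Z\rangle_H\big]\ge0.$$
We check the hypothesis of Lemma 5.1 in each case.

• *Poisson sizes.* For $\tau\in[0,1]$, let $H_\tau$ be the sum of two independent energies. The first has a Poisson number, of mean $(1-\tau)N$, of examples of weight $b$. The second has a Poisson number, of mean $\tau N'$, of examples of weight $b'$. For an infinite size, use $(1-\tau)\lambda R$ or $\tau\lambda'R$ instead.

The derivative of a Poisson expectation with respect to its mean is the expected effect of one more example. For the deterministic energies we have $\partial_R\Psi=-\mathbb E_Z\langle\nabla\ell_Z\rangle_H$. With (5.2), this gives in all cases
$$\frac d{d\tau}\mathbb E\Psi(H_\tau)=-\mathbb EF(H_\tau)\le0 .$$
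This also settles the case $N=N'=\infty$ of the second assertion.

• *$N=N'<\infty$.* Change the weights from $b$ to $b'$ one example at a time. If $H$ is the energy of the other examples, (5.2) shows that one step changes $\mathbb E\Psi$ by $-\mathbb EF(H)/N\le0$.

• *$b=b'>0$.* Here $w>0$ forces $N'>N$. Add the examples one at a time. If $H$ is the current energy, one step changes $\mathbb E\Psi$ by $-\mathbb EF(H)/(N'-N)\le0$.

• *Exactly one infinite size.* For $d\in\{-1,0,1\}$, we have $e^{\pm bd}=1\pm d\sinh b+|d|(\cosh b-1)$. Hence, for a finite experiment,
$$\mathbb Ee^{\pm\lambda\nabla r_N}\le\exp\big\{\pm N(\sinh b)\nabla R+N(\cosh b-1)\mathbb P_{f,g}\big\}.$$
Now use $\mathbb P_{f,g}\le\nabla R/\delta^\circ$ and the values of $\delta^\circ$ in the last two lines of the table. If $N=\infty$, we get $\mathbb Ee^{-\lambda'\nabla r_{N'}}\le e^{-\lambda\nabla R}$. If $N'=\infty$, we get $\mathbb Ee^{\lambda\nabla r_N}\le e^{\lambda'\nabla R}$. Lemma 5.3 concludes in both cases.

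**6.1.2. Clouds of classifiers.** Take two labels, $Y$ constant and $X$ uniform on $[0,1]$. A classifier is then determined by its error set.

Let $p:[0,1]\to[0,1]$ be a step function. Cut each of its intervals into $m$ equal cells, and view each cell as a circle. The *cloud* $\nu_m$ with profile $p$ is the law of the classifier that errs, in each cell, on an arc of relative length $p$. The positions of the arcs are independent and uniform.

Every member of the cloud has risk $\int p$. When the sample points lie in distinct cells, their errors are independent under $\nu_m$, so that
$$\nu_m\exp\Big(-b\sum_i\ell_i\Big)=\prod_i\big[1-p(X_i)(1-e^{-b})\big].\tag{6.1}$$
The probability of this event tends to one as $m\to\infty$.

**6.1.3. Optimality.** Let $0<\delta<\delta^\circ$. There are $p_1,p_2\in(0,1)$ such that
$$(1+\delta)w(p_1)<(1-\delta)w(p_2).\tag{6.2}$$
If $\min w\ge0$, take them near a minimizer and a maximizer of $w$. Otherwise take $p_1=p_2$ with $w(p_1)<0$.

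For small $\varepsilon>0$, choose disjoint intervals $I_1,I_2$ of lengths $\varepsilon(1+\delta)/(1-p_1)$ and $\varepsilon(1-\delta)/p_2$. Consider the cloud with profile $p_1\mathbb 1_{I_1}+p_2\mathbb 1_{I_2}$, and let $f_1$ err exactly on $I_1$. For each member $g$ of the cloud, $f_1$ alone errs on a set of measure $\varepsilon(1+\delta)$, and $g$ alone errs on a set of measure $\varepsilon(1-\delta)$. Thus
$$R(f_1)-R(g)=2\varepsilon\delta=\delta\,\mathbb P_{f_1,g}.\tag{6.3}$$

Let the prior give mass $\alpha$ to $f_1$ and $1-\alpha$ to the cloud. By (6.1) and dominated convergence, for fixed finite $N$,
$$\lim_{m\to\infty}\lim_{\alpha\to0}\frac{\Pr(\hat f=f_1)}\alpha=\Big(\mathbb E\frac{e^{-b\mathbb 1_{I_1}(X)}}{1-p(X)(1-e^{-b})}\Big)^N=(1-\varepsilon s)^N,$$
where $s=(1+\delta)\omega(b,p_1)-(1-\delta)\omega(b,p_2)$. For a Poisson size (with domination by $e^{b\tilde N}$) or an infinite size, the limit is $e^{-\varepsilon Ns}$.

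In every case the limit is $1-\varepsilon Ns+o(\varepsilon)$, and (6.2) says that $N's'<Ns$. Choosing $\varepsilon$, then $m$, then $\alpha$, we obtain
$$\Pr(\hat f'=f_1)>\Pr(\hat f=f_1).$$
Hence $\mathbb ER(\hat f')>\mathbb ER(\hat f)$. Moreover, under any coupling, the event $\{\hat f'=f_1,\ \hat f\ne f_1\}$ has positive probability. By (6.3), no number below $\delta$ is admissible. Let $\delta$ increase to $\delta^\circ$. □

### 6.2. Proof of Theorem 3.2

**6.2.1. Expansion of $\delta^\circ$.** Put
$$m_1\triangleq\lambda'-\lambda,\qquad m_2\triangleq\lambda'b'-\lambda b,\qquad m_3\triangleq\lambda'b'^2-\lambda b^2,\qquad\mathfrak m\triangleq\|(m_2,m_3)\|.$$
We have $m_2=xm_1$ and $m_3=(b+b')m_2-bb'm_1$. Since $\bar\delta=\frac12\|(x,-bb')\|$ lies between $|x|/2$ and $\eta$, it follows that
$$\mathfrak m=2m_1\bar\delta\,(1+O(\eta))=O(\eta m_1).\tag{6.4}$$

Insert (5.4) in the definition of $w$. With $\chi(u)=u\psi(u,p)$, the remainder is
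$$\lambda'b'^2\chi(b')-\lambda b^2\chi(b)=m_3\chi(b')+\lambda b^2[\chi(b')-\chi(b)].$$
It is $O(\eta\mathfrak m)$, because $\chi$ is Lipschitz, $\chi(0)=0$ and $\lambda b(b'-b)=m_3-b'm_2$. Therefore
$$w(p)=m_1+m_2y+m_3\big(y^2-\tfrac1{12}\big)+O(\eta\mathfrak m).\tag{6.5}$$
So $w=m_1(1+O(\eta))>0$, and the oscillation of $w$ is $\mathfrak m(1+O(\eta))$. This proves $\delta^\circ=\bar\delta(1+O(\eta))$.

By Theorem 3.1, it remains to bound $\delta^*$ from above when $N$ and $N'$ are finite. In that case $\bar\delta>0$.

**6.2.2. A nearly shortest path.** We construct a path for Lemma 5.4. Along any such path, $(S_2,S_3)$ changes by $(m_2,m_3)$. The cost does not depend on the direction of travel, so we may describe each part in either direction.

If $|m_2|\le|m_3|$, put $\gamma=m_2/m_3$. Otherwise choose $\gamma\in\{-1,1\}$ with $\gamma m_2m_3\ge0$. Let $d\triangleq|m_2-\gamma m_3|$. In both cases,
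$$\mathfrak m=d+|m_3|\,\|(\gamma,1)\|,\qquad d\le|m_2|,\qquad\tfrac14\le\|(\gamma,1)\|\le1.\tag{6.6}$$

The function $\phi(u)=u^2-\gamma u^3$ and its derivative $\phi'$ are increasing on $[0,\eta]$. Call
$$Q\triangleq S_2-\gamma S_3=n\phi(u)+\phi(v)$$
the *level* of a configuration. The levels of the two endpoints differ by $d$. Let $Q_*$ be the smaller one.

• *First part.* Start from the endpoint of higher level. Keep $n$ fixed and $v=0$, and decrease $u$ until the level is $Q_*$. Here
$$|\dot S_3|\le\tfrac32\eta|\dot S_2|,\qquad\|(\dot S_2,\dot S_3)\|=|\dot S_2|=2u\dot L=(1+O(\eta))|\dot Q| .$$
This part changes $S_3$ by at most $C\eta d$, and its cost is at most
$$(1+C\eta)\frac d{2\delta}+Cd.\tag{6.7}$$

• *Second part.* We now stay at level $Q_*$. For $n$ between $N$ and $N'$, let $u_n\in(0,\eta]$ solve $n\phi(u_n)=Q_*$. A solution exists because $Q_*$ does not exceed the level of either endpoint, and it satisfies
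$$Q_*/(2n)\le u_n^2\le2Q_*/n .$$

To pass from $(n,u_n,0)$ to $(n+1,u_{n+1},0)$, let $v$ increase at unit speed from $0$ to $u_{n+1}$, and define $u$ by $n\phi(u)+\phi(v)=Q_*$. Then $v\le u_{n+1}\le u\le u_n$ and $n\dot u=-\phi'(v)/\phi'(u)\in[-1,0]$. Hence
$$\dot L\le2,\qquad\dot S_2=\gamma\dot S_3,\qquad\dot S_3=-\frac{6v(u-v)}{2-3\gamma u}\le-2v(u_{n+1}-v).$$

Thus $S_3$ is monotone on the second part, and it drops by at least $u_{n+1}^3/3$ in each step. Its total variation $\sigma$ on this part satisfies $\sigma\le|m_3|+C\eta d$. Summing over $\min(N,N')\le n<\max(N,N')$, we get
$$\int\|(\dot S_2,\dot S_3)\|=\sigma\|(\gamma,1)\|,\qquad\int u^3\dot L\le2\sum u_n^4\le C\eta\sigma,$$
$$\int u\dot L\le2\sum u_n^2\le CQ_*\Big|\log\frac{N'}N\Big|.$$

To bound the last quantity, note that $Q_*\le2\min(\lambda b,\lambda'b')$ and
$$\frac{N'}N=\Big(\frac{\lambda'}\lambda\Big)^2\frac{\lambda b}{\lambda'b'} .$$
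The inequality $\min(s,t)|\log(s/t)|\le|s-t|$ then gives
$$Q_*|\log(N'/N)|\le4bm_1+2|m_2|\le4\eta m_1 .$$

**6.2.3. Conclusion.** Add these estimates to (6.7), and use (6.6) and (6.4). The total cost satisfies
$$\mathcal K\le(1+C\eta)\frac{\mathfrak m}{2\delta}+C\eta m_1\le m_1\Big[(1+C\eta)\frac{\bar\delta}\delta+C\eta\Big].$$
Take $\delta=(1+C_2\eta)\bar\delta$, with $C_2$ a large universal constant. If $c_0$ is small, then $\mathcal K\le m_1=\lambda'-\lambda$. Lemmas 5.4 and 5.1 show that $\delta$ is admissible. □

### 6.3. Proof of Theorem 3.3

The function
$$W(p)\triangleq N\log[1-p(1-e^{-b})]-N'\log[1-p(1-e^{-b'})]$$
is a primitive of $w$. For $p\in\{\frac14,\frac34\}$, expansion (6.5) gives
$$U(p)\triangleq\frac{W(p-\frac14)+W(p+\frac14)}2-W(p)=\frac{m_2+2m_3(p-\frac12)}{32}+O(\eta\mathfrak m).$$
Since $|m_2|+|m_3|/2\ge\mathfrak m$, equation (6.4) shows that $|U(p)|\ge m_1\bar\delta/20$ for one of these two values of $p$. Fix this value, and put $t=\operatorname{sign}(U(p))\,\bar\delta/40$. As $0<w\le\frac32m_1$,
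$$|W(p+t)-W(p)|<|U(p)|.\tag{6.8}$$

Consider two clouds built on the same cells. The first has profile $p-\frac14$ on $[0,\frac12]$ and $p+\frac14$ on $(\frac12,1]$. The second has constant profile $p+t$. Their risks differ by $\bar\delta/40$. Let $p_B$ be the profile of the cloud with the larger risk, and $p_A$ the other profile. For either sign of $U(p)$, inequality (6.8) implies
$$\int_0^1W(p_B)<\int_0^1W(p_A).\tag{6.9}$$

Let the prior be a mixture of the two clouds, with log-odds $\xi$ in favour of the worse one. On the event where (6.1) holds, the posterior log-odds in $(kN,k\lambda)$ equal $\xi$ plus a sum of $kN$ independent bounded variables. Write $k\mu$ for the mean of this sum, and $k\mu'$ for the corresponding mean in $(kN',k\lambda')$. By (6.9),
$$\mu'-\mu=\int_0^1W(p_A)-\int_0^1W(p_B)>0 .$$

Choose $\xi=-k(\mu+\mu')/2$, and take $m=k^3$ cells in each half of $[0,1]$. The probability that two sample points share a cell then tends to zero. By the law of large numbers, the posterior log-odds tend in probability to $-\infty$ in the first experiment and to $+\infty$ in the second. The theorem follows, with $R_0=\int p_A$. □
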